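# Confluent Link Augmentation in General Networks with Hard Capacities and Uniform-Bandwidth Tunnels

Claude

*Autonomous unpublished manuscript*

## Abstract

Management traffic in a service provider network reaches a gateway along a shortest path tree, and congestion on this tree is relieved by buying virtual links. Bhatia, Immorlica, Kimbrel, Mirrokni, Naor and Schieber gave algorithms for the case where the network is a tree and every new link is a tunnel to the gateway. They showed that the problem cannot be approximated once either restriction is dropped.

We drop both restrictions, under the assumption that every router can be given a tunnel of a common bandwidth $U$, no smaller than any demand or any existing gateway link. Our algorithms work on every undirected topology, route all traffic on one tree, and exceed no capacity. They may reset link weights. Let $\rho$ be the ratio of $U$ to the smallest link capacity. We approximate the minimum number of links into the gateway within $\max\{2,\rho\}$. Unless P=NP, this is optimal when $\rho\le2$ or $\rho$ is an integer. Our main result concerns the unrestricted problem, in which links between routers can also be bought at arbitrary, non-metric prices. When tunnels have a common price, we give a deterministic $(\rho+O(\log^4 n))$-approximation on $n$ routers. For arbitrary tunnel prices we obtain bounds with an additive term, and show that such a term is necessary.

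## 1 Introduction

The routers of a management domain send alarms, billing records and measurements to one gateway. Each router has a single next hop, so the traffic forms a *confluent* flow: it travels on a tree. When the tree is overloaded, the provider can install tunnels from selected routers to the gateway, and adjust link weights so that the tunnels are used. Bhatia et al. [4] asked for the cheapest augmentation that removes all congestion.

For tree networks they gave an approximation scheme, which is exact when all tunnels have the same price. For other topologies they gave a heuristic, which is not guaranteed to remove the congestion. They also considered the *unrestricted* problem, in which new links may join any two routers, and proved it inapproximable even on trees.

It is natural to compute a mildly congested routing first and then repair it with a few more tunnels. This does not work. Suppose that a router collects traffic from a very large number of tiny leaves and is overloaded by one percent. A local repair needs a tunnel for one percent of the leaves, which can be far more than the optimum. An algorithm must therefore discover which routers are bottlenecks and meet their capacities exactly.

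We show that this is possible when all tunnels have the same bandwidth, as they do in the first set of experiments of [4]. Both of our algorithms identify a set of critical routers whose size is governed by the total demand. They then meet the capacities of these routers exactly, at the price of a constant number of tunnels each.

### 1.1 Related work

Approximation algorithms for confluent flows in general graphs exceed capacities or drop traffic. For uniform capacities and $k$ sinks, Chen et al. [7] turn a splittable flow into a confluent one with congestion $1+\ln k$. Shepherd, Vetta and Wilfong [16] give polylogarithmic approximations for the routed demand with non-uniform capacities, under the no-bottleneck assumption. Shepherd and Vetta [15] prove lower bounds. The closest result with prices is that of Krishnaswamy et al. [10] on node-capacitated network design, which loses polylogarithmic factors in both cost and capacity.

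When $\rho\le 2$, minimizing the number of tunnels is the problem of partitioning a vertex-weighted graph into the fewest connected sets of weight at most $U$. This is Bounded Component Spanning Forest, problem ND10 of [9]. It is solvable on trees [11]. Casel et al. [5] introduced balanced crown decompositions and used them to find a partition with the optimal number of sets, but with weights up to $3U$. Section 3 builds on their decomposition. We know of no earlier constant ratio for general graphs that respects the bound $U$.

When $\rho\le2$ and tunnels have a common price, the unrestricted problem is the capacitated minimum spanning tree problem with equal costs on the root edges. Constant ratios are known for metric costs [1, 14]. These algorithms use the triangle inequality to bypass an overloaded vertex, which is not possible here. We know of no earlier polylogarithmic ratio for non-metric costs that respects the capacity.

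### 1.2 Our Results

Let $S$ be the total demand, $p_{\max}$ the largest tunnel price, and $\kappa=\max\{1,S/U\}$. Every solution has at least $\kappa$ tunnels.

In Section 2 we show that the number of tunnels is NP-hard to approximate within $\max\{2,\lfloor\rho\rfloor\}-\epsilon$. For arbitrary tunnel prices and $\rho\ge1$, we show that an additive loss of $(\rho-\epsilon)\kappa p_{\max}$ is unavoidable unless P=NP.

In Section 3 we treat the case where only tunnels are bought. We approximate their number within $\max\{2,\rho\}$. In particular, the approximation threshold of Bounded Component Spanning Forest is exactly 2. For arbitrary tunnel prices the same algorithm has cost at most $\mathrm{OPT}+\max\{2,\rho\}\kappa p_{\max}$.

In Section 4 we treat the unrestricted problem with arbitrary prices. We find a congestion-free routing of cost at most
$$O(\log^4 n)\cdot\mathrm{OPT}+\big(\rho+O(\log^4 n)\big)\,\kappa\, p_{\max}.$$
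When tunnels have a common price, this is a $(\rho+O(\log^4 n))$-approximation.

## 2 Preliminaries and Hardness results

The network is an undirected graph $G=(V,E)$ on $n\ge2$ routers. The gateway $r$ is not in $V$. Router $v$ has demand $s_v\in[0,U]$, and a tunnel $(v,r)$ of bandwidth $U$ is available at price $p_v\ge0$. Link $e$ has capacity $c_e>0$ and price $p_e\ge0$. The set $E$ contains both the existing links, which have price zero, and the candidate links. All data are rational. We write $s(\cdot)$ and $p(\cdot)$ for total demand and total price, and set $\rho=U/\min_e c_e$.

**Definition 1** *A routing is a spanning forest of $G$ with a tunnel at one router, the root, of each tree. Each demand follows its tree to the root and then takes the tunnel. The routing is feasible if each link $e$ carries at most $c_e$ and each tunnel carries at most $U$. Its cost is the total price of its links and tunnels.*

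**Definition 2** *The unrestricted augmentation problem asks for a feasible routing of minimum cost* OPT. *The tunnel problem is the special case in which every link has price zero.*

A feasible routing always exists, since each router can take its own tunnel. Any routing becomes the unique shortest path tree if its links and tunnels get weight $1$ and all other links get weight $n+1$. The formulation in [4] allows such a change of weights.

Every link into the gateway counts as a tunnel in this model. An existing gateway link of capacity $U$ is a tunnel of price zero. More generally, $d$ existing gateway links of capacity at most $U$ can be ignored, which raises OPT by at most $d\,p_{\max}$. Gateway links wider than $U$ are not covered.

We use the following relaxation, which ignores link capacities.

**Definition 3** *A fractional routing to a set $T\subseteq V$ gives each router $v$ a probability distribution on walks in $G$ from $v$ to $T$. The load of router $u$ is $\sum_v s_v\Pr[\text{the walk of }v\text{ visits }u]$. The fractional routing is feasible if every load is at most $U$.*

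A feasible routing is a feasible fractional routing to its roots. It remains one if the roots are moved within their trees.

The gadget in the next proof is of the kind used for the disjoint connected subgraphs problem [18].

**Theorem 1** *Fix a rational $\rho>0$ and $\epsilon>0$, and consider the tunnel problem with all link capacities equal to $U/\rho$.*

*(a) With unit tunnel prices, it is NP-hard to approximate within $\max\{2,\lfloor\rho\rfloor\}-\epsilon$.*

*(b) With $\rho\ge1$ and tunnel prices in $\{0,1\}$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}>(\rho-\epsilon)\kappa$.*

**Proof:** Take a 3SAT formula with $\nu$ variables and $m\ge\rho$ clauses, in which every literal occurs. Let $N$ be a large integer.

A gadget has routers $a_0,\dots,a_\nu$. Two internally disjoint paths, called rails, join $a_{i-1}$ to $a_i$, one for each literal of variable $i$. A rail has one internal router for each occurrence of its literal. Each clause has a router adjacent to its occurrences, and a hub is adjacent to all occurrences. The hub and the clause routers are *large* and have demand $N+1$ each, for a total of $M=(m+1)(N+1)$. Router $a_\nu$ has demand 1, and the others have demand 0.

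Take $N$ gadgets and join each copy of $a_0$ to a router $v_0$ of demand $U-N$. We choose $U\ge M$ below. The tree of $v_0$ can never contain a large router.

Suppose the formula is satisfiable. In each gadget, route $a_\nu$ to $v_0$ along the rails of the false literals. The rest of the gadget forms a tree of demand $M$ around the hub, in which each link carries at most $N+1$.

Suppose it is unsatisfiable. If $a_\nu$ is in the tree of $v_0$, that tree contains one whole rail for each variable. It then contains all neighbors of some clause router. So in each gadget one of the following holds:

- (i) some clause router is a tree by itself;
- (ii) all $M+1$ units of demand lie outside the tree of $v_0$.

First let $U=M$. A satisfiable formula gives $N+1$ tunnels. Otherwise both (i) and (ii) force two trees inside the gadget, so $2N+1$ tunnels are needed. This gives the factor $2-\epsilon$.

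Next let $\rho\ge1$ and $U=\rho M$, and let $t=\lfloor\rho\rfloor$ divide $N$. Divide the hubs into sets of $t$, and join each set to a new *collector* of demand 0. The alternative above still holds, because collectors are adjacent only to large routers. A satisfiable formula gives a routing with $N/t+1$ tunnels, at $v_0$ and the collectors. Otherwise every gadget contains a tunnel. This is clear in case (i). In case (ii), a gadget with no tunnel would send $M+1$ units over the link to its collector, which has capacity $M$. This gives the factor $t-\epsilon$.

For (b), use the second construction, with price 0 at $v_0$ and the collectors and price 1 elsewhere. The optimum is either $0$ or at least $N$, and $\kappa=N/\rho+1$. □

## 3 Routing flow with few tunnels

In this section link prices are ignored. Let $\lambda=\min\{U/2,\min_e c_e\}$, so that $U/\lambda=\max\{2,\rho\}$. A set of routers is *light* if its demand is less than $\lambda$, and *heavy* otherwise. A *center* of a connected set $C$ is a router $h\in C$ such that all components of $G[C-h]$ are light. We use three facts.

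- **(F1)** If $C\subseteq C'$ are connected and $C$ is heavy, then any center of $C'$ is a center of $C$. Indeed it must lie in $C$, or else $C$ would be inside a light component.
- **(F2)** A connected set $C$ with $s(C)\ge2\lambda$ has at most one center. For two centers $h,h'$, the component of $C-h$ containing $h'$ and the component of $C-h'$ containing $h$ would be light sets covering $C$.
- **(F3)** A connected set of demand less than $2\lambda$ can be served by one tunnel. Place it at a weighted centroid of a spanning tree, so that each link carries less than $\lambda$.

The first lemma is a variant of the divide-or-cut step of [5].

**Lemma 1** *A connected set $C$ with no center can be split in polynomial time into two connected sets that are either both heavy or both of demand less than $2\lambda$.*

**Proof:** We maintain a partition of $C$ into nonempty connected sets $A$ and $B$, with $B$ heavy. Initially $A$ is a leaf of a spanning tree. Then $B$ is heavy because this leaf is not a center.

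If $A$ is heavy, stop. Otherwise choose $u\in B$ adjacent to $A$. If $B-u$ has a heavy component, make it the new $B$ and repeat. Its complement is connected, and $B$ has shrunk.

If all components of $B-u$ are light, then the component of $C-u$ containing $A$ is heavy, since $u$ is not a center. Add to $A$ the components of $B-u$ adjacent to it, one at a time, until it becomes heavy. Now $\lambda\le s(A)<2\lambda$, and $C\setminus A$ is connected through $u$. The split has the required form whether $C\setminus A$ is heavy or light. □

The next algorithm maintains disjoint heavy connected sets, called *clusters*. A cluster is *small* if its demand is less than $2\lambda$. Any other cluster is *centered* or *centerless*, according to whether it has a center. The unique center $h$ of a centered cluster $C$ is its *head*, and the components of $C-h$ are its *items*. A centered cluster $C$ is *overfull* if $s(C)-s(q)\ge2\lambda$ for each of its items $q$.

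A centered cluster has *level* 1 if one of its items is adjacent to a router, outside that item, which is not a head. Draw an arc from $C$ to another centered cluster $C'$ if an item of $C$ is adjacent to the head of $C'$. In general, the level of a centered cluster is one plus its distance to the clusters of level 1. It may be infinite. Moving whole items along such levels follows the scheduling algorithm of [8].

**Algorithm CROWN.**

1. Set aside the light components of $G$. The other components are the initial clusters.
2. Apply Lemma 1 to the centerless clusters. Whenever it returns two heavy sets, replace the cluster by these sets and repeat this step.
3. If some overfull cluster $C$ has finite level $\ell$, do the following and return to Step 2.
   - (a) If $\ell=1$, move an item of $C$ that is adjacent to a non-head $u$ into the cluster of $u$.
   - (b) If $\ell>1$, move an item of $C$ into a cluster of level $\ell-1$ whose head is adjacent to it.
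4. Let $H$ be the set of heads of the clusters of infinite level. Let $\mathcal Q$ consist of their items and the components set aside. Let $R$ be the set of remaining routers. □

**Lemma 2** *Algorithm CROWN runs in polynomial time, and its output has the following properties.*

*(i) Each member of $\mathcal Q$ is a light component of $G-H$.*

*(ii) Each $h\in H$, together with its own items, has demand at least $2\lambda$.*

*(iii) $R$ can be partitioned in polynomial time into at most $s(R)/\lambda$ connected sets of demand less than $2\lambda$.*

**Proof:** Step 2 increases the number of clusters, so there are at most $n$ divisions. Consider a period with no division. A cluster that gives away an item stays centered with the same head, because it was overfull. A centered cluster that receives an item keeps its head or becomes centerless, by (F1) and (F2). Small and centerless clusters only grow, and a centerless cluster stays centerless by (F1). Hence clusters change type at most $2n$ times in this period.

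While no type changes, each move of kind (a) lowers the number of items. The moved item either enters a cluster that is not centered or merges with another item. A move of kind (b) changes only the owner of an item, since all neighbors of that item are heads. So it remains to bound a run of moves of kind (b).

Let such a move take $q$ from level $\ell$ to a cluster $C'$ of level $\ell-1$. Every cluster whose head is adjacent to $q$ has level at least $\ell-1$. The new arcs lead from $C'$ to such clusters, and the set of clusters of level 1 is unchanged. Therefore no level decreases. Moreover, $q$ can leave $C'$ only after the level of $C'$ has risen to at least $\ell$. Each item thus leaves each cluster $O(n)$ times, and the run has $O(n^3)$ moves.

At termination, the items of clusters of infinite level are adjacent only to heads of such clusters. This gives (i), and (ii) holds because these clusters are centered.

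For (iii), a small cluster is one set and has demand at least $\lambda$. Every other cluster in $R$ has demand at least $2\lambda$, so it may be split in two. A centerless cluster is split by Lemma 1, which no longer returns two heavy sets. A centered cluster $C$ in $R$ is not overfull, so it splits into an item $q$ and a connected set $C\setminus q$ of demand less than $2\lambda$. □

For $q\in\mathcal Q$, let $p_q$ be the lowest tunnel price in $q$.

**Algorithm TUNNELS.**

1. Run CROWN, and serve each set of Lemma 2(iii) as in (F3).
2. Find an optimal vertex of the following linear program. It has a variable $x_{qh}$ for each $q\in\mathcal Q$ and each adjacent $h\in H$.
$$\min\sum_q p_qz_q\quad\text{s.t.}\quad z_q+\sum_hx_{qh}=1\ \ \forall q,\qquad s_h+\sum_q s(q)x_{qh}\le U\ \ \forall h,\qquad x,z\ge0.$$
3. Give each $h\in H$ a tunnel, and attach to $h$ a spanning tree of each $q$ with $x_{qh}=1$.
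4. Serve every other $q\in\mathcal Q$ by its cheapest tunnel. □

**Theorem 2** *Algorithm TUNNELS finds a feasible routing in polynomial time.*

*(a) If there is a feasible fractional routing to $T$, the tunnels bought cost at most $p(T)+\max\{2,\rho\}\,p_{\max}S/U$.*

*(b) With unit tunnel prices, it is a $\max\{2,\rho\}$-approximation for the tunnel problem.*

**Proof:** Members of $\mathcal Q$ are light, so each link carries less than $\lambda$. Each tunnel carries at most $U$. Hence the routing is feasible.

We count as in [12]. A vertex of the linear program has at most $|\mathcal Q|+|H|$ positive variables, so at most $|H|$ members of $\mathcal Q$ have more than one. If LP denotes the optimal value, the tunnels cost at most
$$p_{\max}\big(s(R)/\lambda+2|H|\big)+\mathrm{LP}.\tag{1}$$

Take a feasible fractional routing to $T$, and let $\mathcal F$ consist of the members of $\mathcal Q$ that meet $T$. Every walk from a member $q\notin\mathcal F$ leaves $q$, and first does so at a router of $H$. Let $x_{qh}$ be the fraction of the demand of $q$ that first leaves at $h$. (If $s(q)=0$, assign $q$ to any adjacent head.) Set $z_q=1$ on $\mathcal F$ and $z_q=0$ elsewhere. This solution is feasible, so $\mathrm{LP}\le p(T)$. Lemma 2(ii) gives $2\lambda|H|\le S-s(R)$, and (a) follows from (1).

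For (b), take an optimal routing, and re-root at a router of $H$ each tree that contains one. Let $T$ be the set of roots. Each member of $\mathcal F$ now contains an entire tree, so
$$S-s(\mathcal F)\le U(\mathrm{OPT}-|\mathcal F|),\tag{2}$$
where $s(\mathcal F)=\sum_{q\in\mathcal F}s(q)$.

Among the feasible solutions of the linear program with $z_q=0$ outside $\mathcal F$, choose one that maximizes the sum of $x_{qh}$ over the pairs in which $q$ is an item of $h$. In this solution each head has load at least $2\lambda$. Otherwise the head has spare capacity, and by Lemma 2(ii) one of its items is not fully assigned to it, so the sum could be increased. Thus $2\lambda|H|\le S-s(R)-\sum_q z_qs(q)$. By (1), the number of tunnels is at most
$$\frac S\lambda+\sum_qz_q\Big(1-\frac{s(q)}\lambda\Big)\le\frac{S-s(\mathcal F)}\lambda+|\mathcal F|\le\frac U\lambda\,\mathrm{OPT}.$$
The first inequality uses $s(q)<\lambda$, and the second uses (2). □

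## 4 Routing flow at low cost with arbitrary new links

By Theorem 2(a), it suffices to buy a cheap set of links and tunnels that supports a feasible fractional routing. We obtain one by rounding a linear program. We first choose a small set of *landmarks*, so that every other router has a large amount of spare capacity. We then gather traffic into groups that can afford their own paths. Finally we select paths for the groups without increasing the load of any landmark.

If $p_{\max}=0$, we buy all tunnels. Otherwise we scale so that $U=1$ and $p_{\max}=1$. We delete the links of price greater than 1, since a tunnel can replace any such link. We raise all link and tunnel prices below $1/n$ to $1/n$, which adds at most 1 to the cost of any routing. Set
$$L=\lceil\log_2n\rceil,\qquad\alpha=\epsilon_0/L^3,\qquad\beta=\epsilon_0/L^4,$$
where $\epsilon_0>0$ is a sufficiently small absolute constant.

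For a distribution $\phi$ on paths, $\phi(u)$ and $\phi(e)$ denote the probabilities that the path contains router $u$ and edge $e$. Here an edge is a link or a tunnel. Consider the problem of choosing $x\ge0$ and, for each router $v$, a distribution $\pi_v$ on simple paths from $v$ to $r$:
$$\min\sum_ep_ex_e\quad\text{s.t.}\quad\pi_v(e)\le x_e\ \ \forall v,e,\qquad\sum_vs_v\pi_v(u)\le1\ \ \forall u\in V.$$
In flow variables this is a linear program of polynomial size. Fix an optimal solution with polynomially many paths. Its value $X$ is at most $\mathrm{OPT}+1$.

**Choosing landmarks.** The following argument is the landmark selection of Thorup and Zwick [17], applied to the paths of the linear program.

**Lemma 3** *In polynomial time we can find a set $K$ of $O(\kappa L^4)$ routers, including all routers of demand greater than $\beta$, with the following property. If every path is cut off at its first router in $K$, then each router outside $K$ has load at most $\alpha$.*

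**Proof:** Start with the at most $S/\beta$ routers of demand greater than $\beta$. Let $B$ be the set of routers outside $K$ whose current load exceeds $\alpha$. While $B$ is nonempty, add to $K$ a total of $t=\lceil2S/\alpha\rceil$ independent uniform samples from $B$.

The $i$-th router of $B$ on a path stays on that path as a non-landmark with probability $(1-i/|B|)^t$. These probabilities sum to at most $|B|/t$. So the expected total load left on $B\setminus K$ is at most $S|B|/t\le\alpha|B|/2$. The method of conditional expectations attains this bound, and then $|B|$ at least halves. Loads never increase, so there are at most $L+1$ rounds. □

From now on $\pi_v$ denotes the distribution of the cut paths, for $v\notin K$. These paths are *admissible*: they start outside $K$, and their last vertex is their only vertex in $K\cup\{r\}$. We have $s_v\le\beta$, $\pi_v(e)\le x_e$, and
$$\sum_{v\notin K}s_v\pi_v(u)\le\alpha\quad(u\in V\setminus K),\qquad\quad\sum_{v\notin K}s_v\pi_v(h)\le1-s_h\quad(h\in K).\tag{3}$$

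**Gathering traffic.** A *packet* $a$ has a router $v_a\notin K$, a weight $w_a\in[0,\beta]$, and a *probe* $\phi_a$, which is a distribution on admissible paths from $v_a$. We merge packets in pairs, as in the cost-distance algorithms of [13, 6]. An exponential potential controls the loads.

**Lemma 4** *Let at most $n$ packets of total weight $W$ be given. Suppose that every path in their probes has price at least $D>0$, that $\phi_a(e)\le\bar x_e$ for all $a$ and $e$, and that $\sum_aw_a\phi_a(u)\le\Lambda$ for all $u\in V\setminus K$. Let $\bar X=\sum_ep_e\bar x_e$.*

*In polynomial time we can partition the packets into groups, and find a walk in $G-K$ from each packet to a meeting point of its group, such that:*

*(i) each group has weight at most $\beta$, and the links used by its walks have total price at most $D$;*

*(ii) there are $O(L\bar X/D+W/\beta)$ groups;*

*(iii) the packets whose walks visit any given router have total weight $O(L\Lambda+L^3\beta)$.*

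**Proof:** Each group $g$ has a representative packet. The router of the representative is the meeting point, and its probe is denoted $\phi_g$. Let $w_g$ be the weight of the group. Initially each packet is an *open* group by itself. We continue as long as the number $j$ of open groups exceeds $10\bar X/D$.

For $u\in V\setminus K$, let $\ell_u$ be the total weight moved through $u$ so far, and let $R_u=\sum_{g\text{ open}}w_g\phi_g(u)$. Define
$$\gamma_j=32\sum_{i=1}^j\frac1i,\qquad\gamma=\gamma_n,\qquad\eta=\frac1{\beta\gamma^2},\qquad\mu_u=\exp\big(\eta(\ell_u+\gamma_jR_u)\big).$$
We will keep $\Psi=\sum_u\mu_u$ from increasing. For a walk $P$, let $\mu(P)$ be the sum of $\mu_u$ over the routers of $V\setminus K$ that it visits. Let $\mu(\phi_g)$ be the mean of $\mu(P)$ under $\phi_g$, and set $A=\sum_u\mu_uR_u=\sum_{g\text{ open}}w_g\mu(\phi_g)$.

*Finding a pair.* At least $j/2$ open groups satisfy $w_g\mu(\phi_g)\le2A/j$. Call them good. For a good group, the paths with $\mu(P)\le2\mu(\phi_g)$ have probability at least $1/2$. Call these paths good too.

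Let $\tau=10\bar X/j<D$. A router on a good path is *early* if the part of the path leading to it has price less than $\tau$. Early routers are outside $K$. The edges by which a good path leaves its early routers have total price at least $\tau$.

Suppose that no router is early for two good groups. Then each edge $e$ is counted in this way by at most two groups, each with probability at most $\bar x_e$. This gives $j\tau/4\le2\bar X$, a contradiction. So two good groups $a,b$ share an early router. Joining their paths there gives a walk $Z$ in $G-K$ between their meeting points, with
$$p(Z)\le20\bar X/j,\qquad\min\{w_a,w_b\}\,\mu(Z)\le8A/j.\tag{4}$$

The price of a group is the total price of the walks $Z$ used to form it. If merging $a$ and $b$ along $Z$ would give weight greater than $\beta$ or price greater than $D$, we *close* both groups. This does not increase $\Psi$. Otherwise we merge them. One group moves along $Z$, which extends the walks of its packets, and the other supplies the representative.

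*Choosing the direction.* If both weights are zero, either direction will do. Otherwise, consider moving $b$ with probability $w_a/(w_a+w_b)$, and moving $a$ with the remaining probability. Let $\omega$ be the moved weight and $Y_u$ the change in $R_u$. Then $\mathbb E\,\omega\le2\min\{w_a,w_b\}$, $\mathbb EY_u=0$, and
$$\mathbb EY_u^2=w_aw_b\big(\phi_a(u)-\phi_b(u)\big)^2\le\beta\big(w_a\phi_a(u)+w_b\phi_b(u)\big).$$
The exponent of $\mu_u$ changes by $\eta\Delta_u$, where
$$\Delta_u=\omega\,\mathbf 1[u\in Z]+\gamma_{j-1}Y_u-32R_u/j.$$
Each of $\omega$, $|Y_u|$ and $R_u/j$ is at most $\beta$, and $\gamma\ge32$. Hence $|\eta\Delta_u|\le1$. By (4) and the goodness of $a$ and $b$,
$$\sum_u\mu_u\mathbb E\Delta_u\le\frac{16A}j-\frac{32A}j,\qquad\sum_u\mu_u\mathbb E\Delta_u^2\le3\beta(16+4\gamma^2+32^2)\frac Aj\le16\beta\gamma^2\frac Aj.$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, the expected change of $\Psi$ is at most zero. We choose a direction that does not increase $\Psi$.

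*The bounds.* Property (i) holds by construction. Since $j$ falls in every step, all the walks $Z$ found have total price $O(L\bar X)$. Each closed pair accounts for more than $\beta$ of the weight or more than $D$ of this price, and different pairs account for disjoint parts. At most $10\bar X/D$ groups remain open. This proves (ii).

Initially $\Psi\le ne^{\eta\gamma\Lambda}$, so $\ell_u\le\gamma\Lambda+\beta\gamma^2\ln n$ throughout. The packets that start at $u$ add at most $\Lambda$. This proves (iii). □

**Selecting paths.** We need a rounding procedure that preserves a few linear functions exactly and many others approximately. The next lemma is a version of Bansal's combination of iterated and randomized rounding [2]. We include a proof, using a potential in the style of [3].

**Lemma 5** *Let $N$ coordinates be partitioned into blocks, and let $z$ be a probability vector on each block. Let $A$ be a $k\times N$ matrix, and let $B=(b_{ij})$ be an $n\times N$ matrix with entries in $[0,1]$. In polynomial time we can find $z'$, again a probability vector on each block, such that $Az'=Az$, fewer than $4(k+1)$ coordinates of $z'$ are fractional, and*
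$$\|Bz'\|_\infty\le2\|Bz\|_\infty+34\ln n.$$

**Proof:** Let $\theta=1/34$ and $f(t)=2t-t^2$, so that $t\le f(t)\le2t$ on $[0,1]$. Put $\mu_i=\exp(\theta\sum_jb_{ij}f(z_j))$. We change $z$ without increasing $\sum_i\mu_i$, which gives the bound on $Bz'$.

Let $J$ be the set of fractional coordinates, and suppose $|J|\ge4(k+1)$. For $j\in J$, set $g_{ij}=b_{ij}f'(z_j)$ and $d_j=\sum_i\mu_ib_{ij}$. Let $\mathcal U$ be the space of vectors $u$ supported on $J$ that sum to zero on each block and satisfy $Au=0$ and $\sum_i\mu_i\langle g_i,u\rangle=0$. At most $|J|/2$ blocks meet $J$, so $\dim\mathcal U\ge|J|/4$.

We claim that some nonzero $u\in\mathcal U$ satisfies
$$\sum_i\mu_i\langle g_i,u\rangle^2\le16\sum_jd_ju_j^2.\tag{5}$$
If the right side vanishes for a nonzero $u\in\mathcal U$, so does the left. Otherwise, take a basis of $\mathcal U$ that is orthonormal for the form $\sum_jd_ju_j^2$. By Bessel's inequality, the left side of (5), summed over this basis, is at most $\sum_{j:d_j>0}\sum_i\mu_ig_{ij}^2/d_j$. This is at most $4|J|$, because $g_{ij}^2\le4b_{ij}$. So some basis vector satisfies (5).

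Choose the sign of $u$ so that $\langle z,u\rangle\ge0$. Scale $u$ to be as large as possible subject to $\|u\|_1\le1/2$ and $z+u\in[0,1]^N$, and replace $z$ by $z+u$.

The exponent of $\mu_i$ changes by $\theta(\langle g_i,u\rangle-Q_i)$, where $Q_i=\sum_jb_{ij}u_j^2$. Both $|\langle g_i,u\rangle|$ and $Q_i$ are at most 1, and $\sum_i\mu_iQ_i=\sum_jd_ju_j^2$. By $e^t\le1+t+t^2$ and (5), the potential changes by at most
$$-\theta\sum_i\mu_iQ_i+2\theta^2\sum_i\mu_i\big(\langle g_i,u\rangle^2+Q_i\big)\le(34\theta^2-\theta)\sum_i\mu_iQ_i=0.$$
The quantity $\|z\|_2^2$ never decreases. Each step either makes a coordinate integral or raises $\|z\|_2^2$ by at least $1/(4N)$. So there are $O(N^2)$ steps. □

In Lemmas 4 and 5 it suffices to compute exponentials and directions to polynomially many bits, which changes the potentials negligibly. The block sums and the equations $Az'=Az$ are maintained exactly in rational arithmetic.

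**Combining the steps.** One difficulty remains. A router may use expensive paths with very small probability, and then the linear program pays too little to connect it to them. We therefore send a larger share of its traffic on such paths, but only occasionally. Its cheap paths absorb the difference in a second round.

An admissible path has *class* 0 if its price is at least 1. It has class $i\in\{1,\dots,L\}$ if its price lies in $[2^{-i},2^{1-i})$. Let $q_{vi}$ be the probability of class $i$ under $\pi_v$, and let $m(v)$ be a median class. Let $\pi_v^i$, $\pi_v^{\rm long}$ and $\pi_v^{\rm short}$ be $\pi_v$ conditioned on class $i$, on class at most $m(v)$, and on class at least $m(v)$, respectively. The last two events each have probability at least $1/2$.

For a distribution $\phi$ on paths from $v$, obtain $\hat\phi$ by replacing each path of class 0 by the tunnel at $v$. Then $\hat\phi(u)\le\phi(u)$ for every router $u$.

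Each packet below carries a *share* $\sigma\in[0,1]$ of the traffic of its router $v$, and has weight $\sigma s_v$. Besides its probe, it has a class, a *rate* $y$, and an *exit distribution* $\psi$.

- **Round 1.** There is one packet for each $v\notin K$ and each $i<m(v)$ with $q_{vi}>0$. It has class $i$. Its rate $y$ is the smallest of $2^{-L},\dots,\frac12,1$ that is at least $\min\{1,2Lq_{vi}\}$. Its share is $q_{vi}/y$, its probe is $\pi_v^i$, and its exit distribution is $\hat\pi_v^i$.
- **Round 2.** There is one packet for each $v\notin K$. It has class $m(v)$ and rate 1. Its share is the fraction $t_v$ of the traffic of $v$ not sent in Round 1. Its probe is $\pi_v^{\rm long}$, and its exit distribution is $\hat\pi_v^{\rm short}$.

A *family* consists of the packets of one round with the same class $i$ and rate $y$. Each family will be partitioned into groups.

A group $g$ has an *option* $(a,P)$ for each member $a$ and each path $P$ in the support of $\psi_a$. Under this option, the shares of all members travel to the meeting point, then backward along the walk of $a$, and then along $P$. The option has initial probability
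$$y\cdot\frac{w_a}{w_g}\cdot\psi_a(P).$$
(If $w_g=0$, replace $w_a/w_g$ by $1/|g|$.) Its price is that of the links and tunnels it uses. With the remaining probability $1-y$ the group takes an *idle* option, which sends nothing and costs nothing.

A vector $z$ of option probabilities describes a flow, in which option $o$ is used to extent $z_o$. The loads of this flow and the numbers $t_v$ are affine functions of $z$.

**Algorithm LINKS.**

1. Solve the linear program, find $K$ by Lemma 3, and reserve a tunnel at each landmark.
2. For Round 1 and then Round 2:
   - (a) Group each family by Lemma 4, with $D=2^{-i}$, $\bar x=(4L/y)x$ and $\Lambda=2\alpha/y$. As an exception, in families of rate $2^{-L}$ let each packet be a group by itself.
   - (b) Apply Lemma 5 to the initial option probabilities, with one block per group. The entry $b_{uo}$ is the load that option $o$ places on $u\notin K$, divided by $\beta$; the rows of landmarks are zero. Preserve the price $\sum_oz_o\,p(o)$, and one function for each landmark $h$. In Round 1 this function is
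$$(\text{demand sent to }h\text{ in Round 1})+\sum_{v\notin K}s_vt_v\,\hat\pi_v^{\rm short}(h).\tag{6}$$
   In Round 2 it is the demand sent to $h$ in that round.
   - (c) Reserve the links and tunnels of every option whose probability is now positive.
3. Run Algorithm TUNNELS on the graph formed by $V$ and the reserved links. Output its routing. □

**Theorem 3** *For the unrestricted augmentation problem with common tunnel bandwidth $U$ (Definition 2), Algorithm LINKS finds in deterministic polynomial time a feasible routing of cost at most*
$$O(\log^4n)\cdot\mathrm{OPT}+\big(\rho+O(\log^4n)\big)\kappa\,p_{\max}.$$
*If all tunnels have the same price, it is a $(\rho+O(\log^4n))$-approximation.*

**Proof:** *The algorithm is well defined.* A packet of Round 1 has share $q_{vi}$ if its rate is 1, and share at most $1/(2L)$ otherwise. A router has at most $L$ such packets, and $\sum_{i<m(v)}q_{vi}\le1/2$. Its shares therefore sum to at most 1, so $t_v\in[0,1]$ for every choice of option probabilities. In particular, every packet has weight at most $\beta$.

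We check the hypotheses of Lemma 4. Every path in the probe of a packet of class $i$ has price at least $2^{-i}$. In Round 1, a rate $y>2^{-L}$ satisfies $y<4Lq_{vi}$, so $\pi_v^i(e)\le x_e/q_{vi}\le(4L/y)x_e$. Also $w_a\phi_a(u)\le s_v\pi_v(u)/y$ for every rate. In Round 2 we have $\pi_v^{\rm long}\le2\pi_v$ and $\pi_v^{\rm short}\le2\pi_v$. With (3), this shows that every family satisfies
$$\sum_aw_a\phi_a(u)\le2\alpha/y\quad\text{and}\quad\sum_aw_a\psi_a(u)\le2\alpha/y\qquad(u\in V\setminus K).\tag{7}$$
Groups have weight at most $\beta$, so $b_{uo}\in[0,1]$, as Lemma 5 requires. The number of options is polynomial.

Let $T$ be the set of routers with a reserved tunnel. Landmarks use their own tunnels, and the two rounds send all the traffic of every other router. Together they give a fractional routing to $T$ on the reserved links. We show that it is feasible.

*Loads of landmarks.* The walk of an option meets $K$ only at its end. Under the initial probabilities, a group sends $y\sum_{a\in g}w_a\psi_a(h)$ to landmark $h$. Initially, in Round 1, we have $t_v=\sum_{i\ge m(v)}q_{vi}$. So (6) initially equals $\sum_vs_v\hat\pi_v(h)$, which is at most $1-s_h$ by (3). Lemma 5 preserves this value.

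Under its initial probabilities, Round 2 sends to $h$ exactly the second term of (6), evaluated at the final $t_v$. This amount is preserved as well. Hence $h$ has load at most 1, including its own demand.

*Loads of other routers.* Fix $u\in V\setminus K$ and a family. Let $\Gamma$ be the total weight of its packets whose gathering walks visit $u$. Under the initial probabilities, the trips to the meeting points put load $y\Gamma$ on $u$. The backward trips also put load $y\Gamma$ on $u$, because a member is chosen in proportion to its weight. The exit paths add at most $2\alpha$, by (7).

By Lemma 4(iii), or directly by (7) for singleton groups, the family contributes $O(L\alpha+yL^3\beta)$. There are $O(L^2)$ families, and their rates sum to $O(L)$. So the initial load in either round is $O(L^3\alpha+L^4\beta)=O(\epsilon_0)$. Lemma 5 at most doubles this bound and adds $34\beta\ln n=O(\epsilon_0)$. The constants here do not depend on $\epsilon_0$, so for small enough $\epsilon_0$ the total load is at most 1.

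*Cost.* An option of class $i$ has price at most $3D\le3$, where $D=2^{-i}$: the gathering walks cost at most $D$, and the exit path at most $2D$. By Lemma 4(ii), a family of total weight $W$ has initial expected price at most
$$3Dy\cdot O\Big(\frac{L\cdot4LX}{yD}+\frac W\beta\Big)=O\Big(L^2X+\frac{yW}\beta\Big).$$
A family of rate $2^{-L}$ has expected price at most $3n2^{-L}\le3$. In each round the quantities $yW$ sum to at most $S$. So the total expected price is $O(L^4X+S/\beta+L)$.

Lemma 5 preserves this total, which therefore bounds the price of the options of final probability 1. The fractional options number $O(|K|+1)$ and cost at most 3 each. The tunnels at landmarks cost at most $|K|$. Thus everything reserved costs $O(L^4(\mathrm{OPT}+\kappa))$.

By Theorem 2(a), Step 3 returns a feasible routing that uses only reserved links, and whose tunnels cost at most $p(T)+\max\{2,\rho\}S$. This proves the bound. If all tunnels have the same price, then $\kappa p_{\max}\le\mathrm{OPT}$, which gives the last statement. □

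## 5 Conclusion and open problems

When tunnels of a common bandwidth are available at every router, congestion can be removed completely from any undirected network at provably bounded cost. This holds whether only tunnels are bought or arbitrary links as well.

Several questions remain. For the unrestricted problem with $\rho\le2$ and a common tunnel price, the best ratio lies between 2 and $O(\log^4n)$, and we do not know whether it is constant. For the number of tunnels with non-integer $\rho>2$, it lies between $\lfloor\rho\rfloor$ and $\rho$. Finally, our routings are enforced by resetting link weights. It would be useful to know what can be guaranteed when the existing weights must be kept.
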